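# The Chebyshev Rate Is Optimal for Combining Two Separately Fitted Kernels with Subquadratic Communication

Claude

*Autonomous unpublished manuscript*

The linear functional strategy and backfitting train a multiple kernel predictor by working with one kernel at a time. We determine how fast any such method can approach the fitted values of the jointly trained square-loss predictor, in the worst case over two $m\times m$ Gram matrices and the outputs. The method may be randomized and may perform arbitrary computations with each matrix. Only the number of bits passing between the two computations is restricted. Let this number be $o(m^2)$, with the number $T$ of rounds and the conditioning fixed and $m$ large. Without regularization, the optimal relative squared error is of order $\big(\frac{1-\sin\varphi}{1+\sin\varphi}\big)^T$, where $\varphi$, bounded away from $\pi/2$, is a lower bound on the nonzero angles between the ranges of the matrices. With Tikhonov regularization and condition number at most $\kappa\ge2$, the exponent in the conjugate gradient bound $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2T}$ cannot be improved. The same follows for minimizing a strongly convex quadratic on two machines, without the customary linear span assumption.

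**Keywords:** linear functional strategy, multiple kernels, backfitting, regularization, communication complexity

## 1. INTRODUCTION

This paper deals with learning from examples $(u_i,v_i)$, $i=1,\dots,m$, when two kernels $K_1,K_2$ are available, for instance because the input variables come from two sources. The sums $x_1+x_2$ of functions from the spaces $X_{K_1}$ and $X_{K_2}$ form the Reproducing Kernel Hilbert Space of $K_+=K_1+K_2$ [2]. The jointly trained predictor minimizes

$$\frac1m\sum_{i=1}^m (v_i-x(u_i))^2+\alpha\|x\|^2_{X_{K_+}}.$$

In terms of the Gram matrices $\mathbf K_j$ and the output vector $v$, its vector of fitted values is

$$x_\alpha=\mathbf K_+(\mathbf K_++m\alpha I)^{-1}v. \tag{1}$$

We write $x_0$ for the limit as $\alpha\to0$, which is the least squares fit.

Pereverzyev and Tkachenko [1] proposed to avoid joint training. Their Linear Functional Strategy (LFS) fits every kernel separately and combines the fits in one step. Their theorem compares the result with the best linear combination of these fits, which may be far from (1). The gap can be closed by fitting residuals and combining again, as in backfitting [3]. How many such rounds are unavoidable?

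Chebyshev acceleration gives the classical upper bounds. For two subspaces, optimally relaxed alternating projections reach the same rate [4]. The matching lower bounds, however, restrict what an algorithm may compute. Arjevani and Shamir [5], and Chen et al. [6] for data split by features, assume that the iterates stay in a span generated by specified local operations. Other bounds allow only matrix-vector products [7–9], or concern backfitting itself [10]. These results leave open the possibility that a sketch, a hash, or a nonlinear summary of a Gram matrix saves most of the rounds.

For unrestricted algorithms, quadratic lower bounds on the number of bits are known for one round [5] and for one pass over the data [11]. There are also bounds on total communication in terms of dimension and accuracy or bit length [12, 13]. We know of no earlier result that gives the square root of the condition number as a lower bound on the rounds of an unrestricted algorithm that can afford to send vectors.

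We prove such a bound and identify the optimal exponential rate. For fixed conditioning and number of rounds, it holds for all algorithms that exchange fewer than $cm^2$ bits, when $m$ is large. The order $m^2$ is best possible, since a larger multiple of $m^2$ bits suffices to transmit a Gram matrix to any fixed accuracy.

The proof hides a random vector in the null spaces of both matrices and bounds the growth of information about it. This plan is borrowed from the query lower bounds of [8], and reductions from eigenvalue problems to regression appear in [9]. We also use the standard comparison of internal and external information [14]. Random sections of the sphere were used for a different communication problem in [15]. The new step is to control arbitrary messages by an entropy form of the Busemann–Straus–Grinberg inequality, whose sharp constant turns out to give exactly the Chebyshev rate.

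The next section contains the model, the theorems and their proofs. Section 3 illustrates them with three consequences, and Section 4 discusses their limits.

## 2. MAIN RESULTS

Let $m\ge2$ and $T\ge1$. There are two sites. Site $j$ knows the positive semidefinite matrix $\mathbf K_j$, and both know $v\in\mathbb R^m$ and a shared random seed.

A *$(T,B)$-protocol* has $T$ rounds. In each round both sites send a self-delimiting binary message, which is an arbitrary measurable function of what the sender knows, including the messages of earlier rounds. On every input at most $B$ bits are sent in total. At the end, site $j$ produces a vector $\hat x_j\in\mathbb R^m$, which it need not send. The *error* of the protocol on a class of pairs $(\mathbf K_1,\mathbf K_2)$ is

$$\varepsilon=\sup\ \mathbb E\|\hat x_1+\hat x_2-x_\alpha\|^2/\|v\|^2 ,$$

where the supremum is over the class and all $v\neq0$. In finite precision, the LFS is a protocol with $T=1$.

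Let $P_j$ be the orthogonal projection onto the range of $\mathbf K_j$, and put $S=I-P_1-P_2$. We consider two classes.

* **The class $\mathcal A(\varphi)$, $0<\varphi<\pi/2$.** Here $\alpha=0$, and all nonzero principal angles between the two ranges are at least $\varphi$. Equivalently, the spectrum of $S$ lies in $\{-1,1\}\cup[-\cos\varphi,\cos\varphi]$. The vector $v-x_0$ is the projection of $v$ onto $\ker(I-S)$.
* **The class $\mathcal C(\kappa)$, $\kappa\ge2$.** Here $\alpha>0$ is fixed and $\|\mathbf K_j\|\le(\kappa-1)m\alpha/2$. The matrix inverted in (1) then has condition number at most $\kappa$.

We put

$$\gamma=\frac{1-\sin\varphi}{1+\sin\varphi},\qquad \mu=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad z_0=\frac{\kappa+1}{\kappa-1}.$$

Logarithms are natural, and $\mathsf T_t$ is the Chebyshev polynomial of degree $t$. We first recall what the classical methods achieve in this model.

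**Lemma 1.** *Let site $j$ know a symmetric matrix $M_j$ with $\|M_j\|\le1/2$, and put $M=M_1+M_2$. Let both sites know a vector $w$ and a polynomial $q$ of degree at most $T$ with $|q|\le Q$ on $[-1,1]$. For $0<\tau\le1$, they can obtain a common vector within $\tau Q\|w\|$ of $q(M)w$, using $T$ rounds and $O(mT\log(2mT/\tau))$ bits.*

*Proof.* Normalize $\|w\|=1$ and run the recurrence $w_0=w$, $w_1=Mw_0$, $w_{t+1}=2Mw_t-w_{t-1}$. Site $j$ sends $M_jw_t$ rounded with Euclidean error at most $\xi=\tau/(8T^3)$. Each step makes an error of at most $4\xi$. This error is propagated by a Chebyshev polynomial of the second kind in $M$, of norm at most $T$. Thus $\|w_t-\mathsf T_t(M)w\|\le4T^2\xi$ and $\|w_t\|\le2$. It remains to expand $q$ in the $\mathsf T_t$, with coefficients bounded by $2Q$. □

For $\mathcal A(\varphi)$ take $M_j=I/2-P_j$, so that $M=S$, and put

$$r(s)=\frac{1+s}{2}\,\frac{\mathsf T_T(s/\cos\varphi)}{\mathsf T_T(1/\cos\varphi)}. \tag{2}$$

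Then $r(1)=1$, $r(-1)=0$, $|r|\le1$ on $[-1,1]$, and $|r|\le2\gamma^{T/2}$ on $[-\cos\varphi,\cos\varphi]$. Let $q(s)=(1-r(s))/(1-s)$.

For $\mathcal C(\kappa)$ take $M_j=I/2-2\mathbf K_j/((\kappa-1)m\alpha)$, so that $x_\alpha=(I-M)(z_0I-M)^{-1}v$. Let $q(s)=\big(1-\mathsf T_{T+1}(s)/\mathsf T_{T+1}(z_0)\big)/(z_0-s)$.

In both cases Markov's inequality for polynomials gives $|q|\le(T+1)^2$ on $[-1,1]$. Site $j$ applies $I/2-M_j$ to the computed approximation of $q(M)v$, which gives the fitted values of a function from $X_{K_j}$. The resulting errors are

$$\varepsilon\le5\gamma^T\ \text{ on }\mathcal A(\varphi),\qquad \varepsilon\le5\mu^{2T}\ \text{ on }\mathcal C(\kappa). \tag{3}$$

If $T\le m$ and the respective bound is at least $1/m$, then $O(mT\log m)$ bits suffice.

We now turn to lower bounds. Let $\sigma$ and $\sigma_F$ be the uniform probability measures on the unit spheres of $\mathbb R^m$ and of a subspace $F$. Let $\nu$ be the uniform probability measure on $k$-dimensional subspaces, $1\le k<m$, and let $\omega_k$ be the volume of the $k$-dimensional unit ball. The inequality of Busemann and Straus [16] and Grinberg [17], valid for all bounded Borel sets $A\subset\mathbb R^m$ [18], states that

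$$\int \operatorname{vol}_k(A\cap F)^m\,d\nu(F)\le\frac{\omega_k^m}{\omega_m^k}\operatorname{vol}_m(A)^k .$$

Let $f$ be a probability density with respect to $\sigma$. We apply the inequality to the star-shaped set with radial function $f^{1/m}$, truncating $f$ first if it is unbounded. This gives

$$\int\Big(\int f^{k/m}\,d\sigma_F\Big)^m d\nu(F)\le1. \tag{4}$$

We convert (4) into an inequality for mutual information by the duality familiar from Brascamp–Lieb inequalities [19].

**Lemma 2.** *Let $F\sim\nu$ and, given $F$, let $y\sim\sigma_F$. For every random element $W$ of a standard Borel space,*

$$k\,I(y;W)\le m\,I(y;W\mid F)+I(F;W).$$

*Proof.* We may assume that the right-hand side is finite. Then $I(y,F;W)<\infty$, so the law of $(y,F)$ given $W$ has a density $p_W$ with respect to $\nu(dF)\sigma_F(dy)$. Let $f_W(y)$ and $g_W(F)$ be its marginal densities, and put $Z_W(F)=\int f_W^{k/m}d\sigma_F$. Almost surely this number is positive, and it is finite by (4). Define

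$$X_1=\frac{f_W(y)^{k/m}\,g_W(F)}{p_W(y,F)\,Z_W(F)},\qquad X_2=\frac{Z_W(F)^m}{g_W(F)}.$$

The definition of $Z_W$ gives $\mathbb EX_1\le1$, and (4) gives $\mathbb EX_2\le1$. By Jensen's inequality,

$$0\ge\mathbb E(m\log X_1+\log X_2)=k\,\mathbb E\log f_W-m\,\mathbb E\log\frac{p_W}{g_W}-\mathbb E\log g_W .$$

The three expectations on the right are the three mutual informations in the statement. □

The hard instance is built as follows. Let $2\le k<m/2$ and $y\sim\sigma$. Given $y$, let $F_1,F_2$ be independent uniform $k$-dimensional subspaces containing $y$. Each pair $(y,F_j)$ is distributed as in Lemma 2. Put

$$\lambda=(m-k)/k>1 .$$

**Lemma 3.** *Let a random vector $h$ be conditionally independent of $(F_1,F_2)$ given $y$, with $I_0=I(y;h)<\infty$. Suppose that site $j$ knows $F_j$, that both know $h$, and that they exchange at most $B$ bits in $t$ rounds. If $W_t$ consists of $h$, the seed and all messages, then*

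$$I(y;W_t)\le2\Big(2I_0+\frac Bk\Big)\frac{\lambda^{t+2}}{\lambda-1}.$$

*Proof.* A *record* $W$ consists of $h$, the seed, the messages of some initial rounds, and possibly one message of the next round. Write $I_j(W)=I(y;W\mid F_j)$ for $j=1,2$. We claim that every record satisfies

$$I_1(W)+I_2(W)\le I(y;W)+I_0. \tag{5}$$

Before any message is sent, this follows from $I(y;h\mid F_j)\le I(y,F_j;h)=I_0$.

For fixed $h$ and seed, the pairs $(F_1,F_2)$ that produce a given record form a product set. Hence $F_1$ and $F_2$ are independent given $(y,W)$. Suppose that site 1 appends a message $N$, which is a function of $(F_1,W)$. Then $I_1$ does not change, while $I_2$ increases by

$$H(N\mid F_2,W)-H(N\mid y,F_2,W)\le H(N\mid W)-H(N\mid y,W).$$

The right-hand side is the increase of $I(y;W)$. The same argument applies to site 2, so (5) follows by induction.

Put $\beta=2I_0+B/k$. The messages have conditional entropy at most $B$ given $h$ and the seed, so $I(F_j;W)\le I_0+B$. Lemma 2 now gives

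$$I(y;W)\le(\lambda+1)I_j(W)+(I_0+B)/k. \tag{6}$$

Combining (5) with (6) for $j=2$, we obtain $I_1(W)\le\lambda I_2(W)+\beta$.

Apply this to the record $W$ that consists of $W_i$ and the next message of site 2. A site learns nothing from its own message, so $I_2(W)=I_2(W_i)$ and $I_1(W)=I_1(W_{i+1})$. Therefore

$$I_1(W_{i+1})\le\lambda I_2(W_i)+\beta,$$

and the same holds with the sites interchanged. Since $I_j(W_0)\le\beta$, we get $I_j(W_t)\le\beta\sum_{i=0}^t\lambda^i$. A last application of (6) gives $I(y;W_t)\le2\beta\sum_{i=0}^{t+1}\lambda^i$. □

We take $\mathbf K_j=P_j$ to be the projection onto $F_j^\perp$. Then $Sy=y$. The next lemma collects standard estimates for the rest of the spectrum.

**Lemma 4.** *Let $2\le k\le\frac m2(1-\sin\varphi)-9\sqrt m/\cos\varphi$. With probability at least $1-e^{-8}$, the pair $(P_1,P_2)$ belongs to $\mathcal A(\varphi)$ and $\ker(I-S)=\mathbb Ry$. Moreover,*

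$$\mathbb E\operatorname{tr}\big((I-S)|_{y^\perp}\big)^{-1}\le2m/\sin\varphi. \tag{7}$$

*Proof.* Fix $y$ and put $F_j'=F_j\cap y^\perp$. Let $\varphi_1,\dots,\varphi_{k-1}$ be the principal angles between $F_1'$ and $F_2'$. On $y^\perp$, the eigenvalues of $S$ are $\pm\cos\varphi_i$ and $-1$.

Represent $F_2'$ as the null space of a standard Gaussian map $G:y^\perp\to\mathbb R^{m-k}$. For a closed set $\Omega$ of unit vectors, Gordon's inequality [20] states that

$$\mathbb E\min_{x\in\Omega}\|Gx\|\ge\mathbb E\|g'\|-\mathbb E\max_{x\in\Omega}\langle g,x\rangle,$$

where $g'\in\mathbb R^{m-k}$ and $g\in y^\perp$ are standard Gaussian. Let $\Omega$ consist of the unit vectors of $y^\perp$ within angle $\varphi$ of $F_1'$.

The norm of a standard Gaussian vector has variance at most 1, so $\mathbb E\|g'\|\ge\sqrt{m-k}-1/2$. Splitting $g$ along $F_1'$ and its complement, and using the same variance bound, we obtain

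$$\mathbb E\max_{x\in\Omega}\langle g,x\rangle\le\max_{0\le\psi\le\varphi}\big(\sqrt k\cos\psi+\sqrt{m-k}\sin\psi\big)+\sqrt2 .$$

The maximum is attained at $\psi=\varphi$, because $\lambda\ge1/\gamma\ge\tan^2\varphi$. With $k_0=m(1-\sin\varphi)/2$ we have $(1-\sin\varphi)\sqrt{m-k}\ge\sqrt{k_0}\cos\varphi$. Hence

$$\mathbb E\min_{x\in\Omega}\|Gx\|\ge(\sqrt{k_0}-\sqrt k)\cos\varphi-2\ge9/\sqrt2-2>4 .$$

The minimum is 1-Lipschitz in $G$, so it vanishes with probability at most $e^{-8}$. This proves the first assertion.

The trace in (7) is at most $m+2\sum_i\cot^2\varphi_i$. Now represent $F_2'$ as the column space of a standard Gaussian matrix with $k-1$ columns. Let $G_1$ be its block of $k-1$ rows along $F_1'$, and $G_2$ the remaining $m-k$ rows. Then

$$\sum_i\cot^2\varphi_i=\operatorname{tr}\big(G_1^\top G_1(G_2^\top G_2)^{-1}\big).$$

The inverse Wishart matrix $(G_2^\top G_2)^{-1}$ has mean $I/(m-2k)$. So this sum has expectation $(k-1)^2/(m-2k)\le m/(4\sin\varphi)$, and (7) follows. □

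We can now show that the first bound in (3) is optimal up to a constant factor.

**Theorem 1.** *For every $\varphi_0<\pi/2$ there is $c>0$ with the following property. If $0<\varphi\le\varphi_0$ and*

$$\frac{B}{m^2\sin\varphi}+\frac{\log m}{m\sin^2\varphi}\le c\,\gamma^T, \tag{8}$$

*then every $(T,B)$-protocol has error $\varepsilon\ge c\,\gamma^T$ on $\mathcal A(\varphi)$.*

*Proof.* Constants $C$ depend only on $\varphi_0$. Put $\theta=\sin\varphi$ and $n=\lceil1/\theta\rceil$. For small $c$, condition (8) forces $m$ to be large and $1/m\le\theta/800$. It also gives $e^{2T\theta}\le\gamma^{-T}\le m\theta^2$, so both $T$ and $1/\theta$ are at most $\sqrt m$.

Take the largest $k$ allowed in Lemma 4. Then $1/\gamma\le\lambda\le(1+C/\sqrt m)/\gamma$, and consequently

$$k\ge m/C,\qquad\lambda-1\ge2\theta,\qquad\lambda^{T+n+3}\le C\gamma^{-T}. \tag{9}$$

We may assume $\varepsilon\le1/800$. Put $\delta^2=400(\varepsilon\theta+1/m)\le\theta$, and give both sites the vector

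$$h=\delta y+g,$$

where $g\sim N(0,I/m)$ is independent of everything else. Then $I_0\le m\delta^2/2$. We show that the sites can estimate $y$ in three stages. For a random vector $Z$, write $\|Z\|_*=(\mathbb E\|Z\|^2)^{1/2}$.

*Stage 1: preparing the outputs.* The normalized Dirichlet polynomial $D=(1+2\sum_{t=1}^n\mathsf T_t)/(2n+1)$ satisfies $D(1)=1$ and, for $-1\le s<1$,

$$|D(s)|\le1,\qquad D(s)^2\le\frac{2}{(2n+1)^2(1-s)}.$$

By (7), $\mathbb E\|D(S)h\|^2\le\delta^2+1/m+\theta\le3\theta$. By Lemma 1, the sites obtain a common vector $v$ within $\|h\|/m$ of $D(S)h$, using $n$ rounds and $Cmn\log m$ bits. Since $\langle D(S)h,y\rangle=\delta+\langle g,y\rangle$, we have

$$\|v\|_*\le3\sqrt\theta,\qquad\|\langle v,y\rangle-\delta\|_*\le2/\sqrt m .$$

*Stage 2: running the protocol.* The sites run the given protocol on $(P_1,P_2,v)$. Stage 1 is deterministic, so the seed is independent of this input. On the event $\mathcal G$ of Lemma 4, the instance belongs to $\mathcal A(\varphi)$ and $v-x_0=\langle v,y\rangle y$. Hence the residual $\Delta=v-\hat x_1-\hat x_2$ satisfies

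$$\|(\Delta-\delta y)1_{\mathcal G}\|_*\le3\sqrt{\varepsilon\theta}+2/\sqrt m\le\delta/5 .$$

*Stage 3: publishing the residual.* The vectors $\hat x_j$ may be large, so we transmit them modulo a period. Site $j$ sends each coordinate of $\sqrt m\,\hat x_j/(2\delta)$ modulo $2\pi$, rounded to 7 bits. The record then determines

$$\hat y_i=\frac2{\sqrt m}\sin\Big(\frac{\sqrt m\,\Delta_i}{2\delta}+\xi_i\Big),\qquad|\xi_i|\le\frac\pi{64}.$$

The sine is 1-Lipschitz and $|\sin t-t|\le|t|^3/6$, so

$$|\hat y_i-y_i|\le|\Delta_i/\delta-y_i|+\frac{\pi}{32\sqrt m}+\frac m{24}|y_i|^3 .$$

The even moments of $y_i$ are at most those of $N(0,1/m)$. In particular $\mathbb Ey_i^6\le15/m^3$, and

$$\|(\hat y-y)1_{\mathcal G}\|_*\le\frac15+\frac\pi{32}+\frac{\sqrt{15}}{24}<\frac12 .$$

Since $\|\hat y\|\le2$ always, we get $\mathbb E\|\hat y-y\|^2\le1/4+9e^{-8}\le1/2$.

Let $W$ be the complete record and $\bar y=\mathbb E(y\mid W)$. The last bound implies $\mathbb E\|\bar y\|^2\ge1/2$. The moment comparison also gives $\int e^{\langle w,y\rangle}d\sigma(y)\le e^{\|w\|^2/(2m)}$. The variational formula for relative entropy, with $w=m\bar y$, therefore yields

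$$I(y;W)\ge\frac m2\,\mathbb E\|\bar y\|^2\ge\frac m4 .$$

On the other hand, the three stages use $T+n+1$ rounds and at most $B+Cmn\log m$ bits. Lemma 3 and (9) give

$$\frac m4\le\frac{C}{\theta\gamma^T}\Big(m\delta^2+\frac Bm+n\log m\Big).$$

Substituting $\delta$ and $n$, we find

$$\gamma^T\le C\Big(\varepsilon+\frac B{m^2\theta}+\frac{\log m}{m\theta^2}\Big).$$

For small $c$, the assertion follows from (8). □

The regularized problem is reduced to Theorem 1 by linearly combining solutions with several regularization strengths. These can be computed in parallel, so no rounds are lost.

**Theorem 2.** *For every $\eta\in(0,1]$ there is $c>0$ with the following property. If $\kappa\ge2$ and*

$$\frac{B\sqrt\kappa}{m^2}+\frac{\kappa\log m}{m}\le c\,\mu^{\eta T}, \tag{10}$$

*then every $(T,B)$-protocol has error $\varepsilon\ge c\,\mu^{(2+\eta)T}$ on $\mathcal C(\kappa)$.*

*Proof.* Constants $C$ depend only on $\eta$. Write $\mu=e^{-a}$. Then $z_0=\cosh a$, $a<2$, and $2/\sqrt\kappa\le a\le3/\sqrt\kappa$. Put $b=\eta a/4$ and define $\varphi$ by $\sin\varphi=\tanh b$. Then

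$$\varphi\le\pi/6,\qquad1/\cos\varphi=\cosh b,\qquad\gamma=\mu^{\eta/2}.$$

Let $c_1$ be the constant of Theorem 1 for $\varphi_0=\pi/6$, and put $z_*=\cosh(a+b)$.

The numbers $z_*-1$, $z_*-z_0$ and $1-\cos\varphi$ all lie between $a^2/C$ and $Ca^2$. Hence $(z_*-1)/(z_*-\cos\varphi)\le\zeta$ for some $\zeta<1$ depending only on $\eta$. Fix $J\ge2$ with $2\zeta^J\le\sqrt{c_1}/4$. Take equally spaced points $z_0=z_1<\dots<z_J=z_*$, and put $\psi_i(s)=(z_i-1)/(z_i-s)$. Partial fractions give

$$\prod_{i=1}^J\psi_i=\sum_{i=1}^Jd_i\psi_i,\qquad d_i=\prod_{l\ne i}\frac{z_l-1}{z_l-z_i},\qquad\sum_i|d_i|\le C .$$

With $r$ from (2), define $R=r\prod_i\psi_i$. Then $R(1)=1$, $R(-1)=0$, and $|R|\le2\zeta^J\gamma^{T/2}$ on $[-\cos\varphi,\cos\varphi]$. For every instance from $\mathcal A(\varphi)$ we therefore have

$$\|v-R(S)v-x_0\|\le2\zeta^J\gamma^{T/2}\|v\|. \tag{11}$$

Moreover,

$$R=q+\sum_id_i\,r(z_i)\,\psi_i,\qquad q=\sum_id_i\,(r-r(z_i))\,\psi_i, \tag{12}$$

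and $q$ is a polynomial of degree at most $T$. Since $z_i\cosh b\le\cosh(a+2b)$,

$$|r(z_i)|\le C\gamma^{T/2}\mu^{-(1+\eta/2)T}. \tag{13}$$

The sites evaluate all terms of (12) at $S$, applied to $v$, in the same $T$ rounds.

For the rational terms, note that the pair $\mathbf K_j=m\alpha P_j/(z_i-1)$, $j=1,2$, belongs to $\mathcal C(\kappa)$ and has $v-x_\alpha=\psi_i(S)v$. One run of the given protocol thus approximates $\psi_i(S)v$ with root mean square error at most $\sqrt\varepsilon\|v\|$.

For the polynomial term, (10) implies $\mu^{-\eta T}\le m$ and $T\le Cm$. By (13), $|q|\le Cm^{2/\eta}$ on $[-1,1]$. Lemma 1 then gives $q(S)v$ within $\|v\|/m$ at a cost of $CmT\log m$ bits.

The resulting approximation of $v-R(S)v$ is the sum of a vector known to site 1 and a vector known to site 2. We have thus built a $(T,B')$-protocol for $\mathcal A(\varphi)$ with $B'=JB+CmT\log m$. By (10),

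$$\frac{B'}{m^2\sin\varphi}+\frac{\log m}{m\sin^2\varphi}\le C(1+aT)\,c\,\mu^{\eta T}\le Cc\,\gamma^T ,$$

so Theorem 1 applies when $c$ is small. Together with (11) and (13), it gives

$$\sqrt{c_1}\,\gamma^{T/2}\le2\zeta^J\gamma^{T/2}+\frac1m+C\sqrt\varepsilon\,\gamma^{T/2}\mu^{-(1+\eta/2)T}.$$

The first term on the right is at most a quarter of the left-hand side. So is the second for small $c$, because (10) gives $1/m\le c\gamma^{T/2}$. Solving for $\varepsilon$ completes the proof. □

**Remark 1.** The order $m^2$ in (10) cannot be increased. The symmetric matrices of norm at most $1/2$ have a $\tau$-net in operator norm with at most $(3/\tau)^{m^2}$ elements. If site 2 sends the element nearest to $M_2$, site 1 can compute $x_\alpha$ within $\tau\kappa\|v\|$. So one round and $O(m^2\log(\kappa/\varepsilon))$ bits give any error $\varepsilon\in(0,1)$.

**Remark 2.** In exact arithmetic, the rate of Theorem 1 is attained by iterating the LFS, with no knowledge of $\varphi$.

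**Algorithm of the Iterated Linear Functional Strategy**

1. Set $w_0=v$.
2. For $t=0,\dots,T$, site $j$ sends its least squares fit $x_{j,t}=P_jw_t$, and both sites set $w_{t+1}=w_t-x_{1,t}-x_{2,t}$.
3. Return the linear combination of the vectors $x_{j,t}$ that is closest to $v$.

This combination is also the closest one to $x_0$, and the span contains $v-r(S)v$. Its error after these $T+1$ rounds is therefore at most $4\gamma^T$.

## 3. ILLUSTRATIONS

The first consequence concerns the standard model of distributed optimization. In the range (10), it removes the structural assumption from the bound of order $\sqrt\kappa\log(1/\varepsilon)$ proved in [5] for unrelated smooth functions.

**Corollary 1.** *Let machine $j$ hold $f_j(w)=\frac12\langle H_jw,w\rangle-\langle v,w\rangle$ on $\mathbb R^m$, where $I\preceq H_j\preceq\kappa I$, and let $f=f_1+f_2$. Suppose that on all such inputs a $(T,B)$-protocol provides machine 1 with $\hat w$ satisfying*

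$$\mathbb Ef(\hat w)-\min f\le\varepsilon\,(f(0)-\min f).$$

*Under the hypotheses of Theorem 2, $\varepsilon\ge c\mu^{(2+\eta)T}$.*

*Proof.* Take $H_j=I+2\mathbf K_j/(m\alpha)$. The minimizer is $w^*=v-x_\alpha$. We have $f(w)-\min f\ge\|w-w^*\|^2$ and $f(0)-\min f\le\|v\|^2$. Apply Theorem 2 with $\hat x_1=v-\hat w$ and $\hat x_2=0$. □

The other two consequences use the assumptions of [1] on the kernels, the regularization parameter and the target. In both, $c>0$ is an absolute constant.

**Corollary 2.** *Let $1/m\le\alpha\le1$. If a $(T,B)$-protocol has error less than $c$ on all pairs of kernels with $K_j(u,u)\le1$, then*

$$BT^5\alpha^2+T^4\alpha\log(2/\alpha)\ge c .$$

*Proof.* We may assume $\alpha T^2\le1/2$. Put $n=\lfloor1/(\alpha T^2)\rfloor$ and $\ell=\lfloor m/n\rfloor$. Take an instance on $n$ points with $\|\mathbf K_j\|\le1$. Repeat each point $\ell$ times, and fill up the sample with points at which the kernels and outputs vanish.

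The fitted values are those of the $n$-point problem with shift $m\alpha/\ell$ in (1). Averaging the protocol's results over the copies does not increase the relative error. We obtain a protocol for $\mathcal C(\kappa)$ in dimension $n$, with

$$\kappa=1+2\ell/(m\alpha)\in[1+T^2,\,1+4T^2].$$

Here $\mu^T\ge e^{-3}$. If the error is small enough, (10) must fail for $\eta=1$ in dimension $n$, and this gives the assertion. □

Thus a one-step method needs $\Omega(\alpha^{-2})$ bits for small $\alpha$. For $\alpha=1/m$, a method that sends $O(m\log m)$ bits per round needs $\Omega((m/\log m)^{1/6})$ rounds.

The limitation also affects the prediction of the regression function $x^\dagger$, however many examples are available.

**Corollary 3.** *For all $T,B\ge1$ there is a dimension $n$ with the following property. Let $u=(u^1,u^2)$ range over the product of two unit balls of $\mathbb R^n$, and let $K_j$ be the linear kernel in $u^j$. Take any sample size and any $(T,B)$-protocol in which site $j$ sees the parts $(u_i^j,v_i)$ of an i.i.d. sample and returns $x_j\in X_{K_j}$. Then some distribution with input marginal $\rho_U$, $|v|\le1$ and $\|x^\dagger\|_{X_{K_+}}\le1$ satisfies*

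$$\mathbb E\|x^\dagger-x_1-x_2\|^2_{L_2(\rho_U)}\ge\frac{c}{T^{5/2}B^{1/2}+T^4\log(2T)} .$$

*Proof.* Put $\sin\varphi=1/(2T)$, $\tau^2=1-\cos\varphi$ and $n=\lceil C(\sqrt{BT}+T^2\log(2T))\rceil$. Then $\gamma^T\ge1/3$, and (8) holds in dimension $n$ for a large absolute constant $C$.

Consider an instance of $\mathcal A(\varphi)$ in $\mathbb R^n$, with output vector $w$ normalized to length one and fit $x_0$. From shared uniform unit vectors $g$, the sites can generate, without communication, examples

$$u^j=P_jg,\qquad v=\tau\langle w,g\rangle .$$

By symmetry, $x^\dagger(u)=\tau\langle x_0,g\rangle=\tau\sum_j\langle P_j\beta,u^j\rangle$, where $\beta=(P_1+P_2)^{+}w$ and $+$ denotes the pseudoinverse. This function has squared norm $\tau^2\langle\beta,w\rangle\le1$ in $X_{K_+}$.

If the sites return $x_j(u)=\langle\beta_j,u^j\rangle$, then

$$\|x^\dagger-x_1-x_2\|^2_{L_2(\rho_U)}=\frac{\tau^2}{n}\,\Big\|x_0-\frac{P_1\beta_1}{\tau}-\frac{P_2\beta_2}{\tau}\Big\|^2 .$$

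Apply Theorem 1 to the vectors $\hat x_j=P_j\beta_j/\tau$, and use $\tau^2\ge1/(8T^2)$. □

## 4. DISCUSSION

Within the budgets (8) and (10), no summary of a Gram matrix improves the worst-case exponential rate obtained by exchanging single-kernel predictions and combining them linearly. The lower bounds extend to more than two kernels by setting the others to zero. They also apply to a single computer that visits the two matrices alternately and carries at most $B/T$ bits across each of its $T$ switches.

The results concern the square loss and worst-case Gram matrices. Particular families, such as Gaussian kernels on a few variables, may allow faster methods. Counting bits cannot be avoided in this model, because one exact real number could encode a whole matrix.

The communication threshold has the right order in $m$, but we have not shown that its dependence on conditioning and accuracy is optimal. In Lemma 3, the same $B$ bits are charged again in every round, which causes the factor $\sqrt\kappa$ in the first term of (10). Whether this factor can be removed remains open. Removing it would replace $T^5$ by $T^4$ in Corollary 2.
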